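\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\EE{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\KK{\mathcal{K}}
\def\ha{\widehat{a}}
\def\tmu{\widetilde{\mu}}
\def\uk{\underline{\kappa}}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Linear Programming for Constrained Discounted Control of Piecewise
Deterministic Markov Processes Beyond the Accumulation of Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the constrained discounted control of piecewise deterministic Markov
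processes (PDMPs) whose jump times may accumulate. Costa and Dufour proved that this
problem is equivalent to a linear program under an expected growth condition, which
forbids accumulation. We remove that condition and let the process and its costs run
through the accumulation times. These may be of any order and may be approached from
either side, but must form a set of zero duration. A prescribed bounded function of
the post-jump location may change only through the individual jumps, and the
conditional means and second moments of its increments must be absolutely summable in
discounted expectation. The data are Borel, and the jump rate has a control-free bound
that is locally integrable along the flow. We prove that the occupation measures of
these processes are exactly the solutions of a linear system made of one inequality
between measures and countably many equations. Each solution is realized with actions
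drawn from a stationary rule. The theorem of Costa and Dufour is a special case. We
also prove solvability under continuity and coercivity conditions, and give examples.
\end{abstract}

{\small
\noindent{\bf Keywords:} Piecewise Deterministic Markov Processes, Discounted Cost,
Constraints, Linear Programming, Explosion, Zeno Behavior

\noindent{\bf AMS subject classification:} Primary 90C40; Secondary 93E20, 60J25}

\section{Introduction}

A piecewise deterministic Markov process (PDMP), in the sense of Davis \cite{Davis},
moves along a flow $\phi$ between jumps. A jump is triggered by a rate $\lambda$ or
forced by arrival at the boundary, and a kernel $Q$ picks the new state. This recipe
defines the process only up to the limit $T_\infty$ of the jump times $T_k$, and
$T_\infty$ is finite in some very simple models. A ball that loses a fixed share of its
speed at each impact comes to rest after infinitely many bounces. Optimal switching
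controls may chatter both when they enter a singular arc and when they leave it
\cite{ZB}.

The aim of this paper is to extend to such models the linear programming (LP)
formulation of Costa and Dufour \cite{CD}. In their problem an action is chosen after
each jump, and one expected discounted cost is minimized subject to bounds on $n$
others. Their main result \cite[Theorem 5.9]{CD} says that this is equivalent to an LP
over the finite measures $\mu$ on state-action pairs that satisfy
\begin{equation}\label{old}
\tmu=\nu_0+\mu G,
\end{equation}
and that every feasible measure comes from a stationary strategy. Here $\tmu$ is the
state marginal, $\nu_0$ is the initial law, and $G$ is the discounted kernel of the
post-jump chain. The proof relies on an expected growth condition
\cite[Assumption 5.1]{CD}. It makes $\sum_k\EE e^{-\alpha T_k}$ finite, where $\alpha$
is the discount rate, and so forces $T_\infty=\infty$.

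As far as we know, later work based on the post-jump chain either excludes accumulation
or ends the problem there. Costa, Dufour and Piunovskiy \cite{CDP} allow general
controls along the flow, under hypotheses that again rule out explosion. Guo and Zhang
\cite{GZ} allow explosion for pure jump processes, but charge no cost after $T_\infty$.
The theory of constrained total cost problems in discrete time \cite{DHP,DG,DPR} applies
to the post-jump chain, and therefore also describes only the interval $[0,T_\infty)$.

We drop the growth condition, as well as the lower bound on the jump rate used in
\cite{CD}, and count costs on the whole half-line. For this the model has to say what is
preserved at an accumulation time. We fix a bounded Borel map $\psi$ from the state
space to $\RR^D$, for instance a bounded embedding, and require that $\psi$ of the
post-jump location change only through the individual jumps. We call the resulting
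processes \emph{executions}. Our main result, Theorem \ref{main}, assumes only
measurability and a local bound on the jump rate. It says that the occupation measures
of executions are exactly the measures that integrate an explicit weight $w$ and satisfy
\begin{equation}\label{new}
\tmu\ge\nu_0+\mu G,\qquad
\int\big(h\circ\psi-G(h\circ\psi)\big)\,d\mu=\nu_0(h\circ\psi)
\quad\text{for all polynomials }h .
\end{equation}
Each such measure is realized with actions drawn from a stationary rule. Thus
(\ref{old}) splits into an inequality for all sets and an equality for smooth functions
of $\psi$. Under the hypotheses of \cite{CD} the two systems have the same solutions.

Three restrictions should be stated at once. First, the occupation measure of an
execution must integrate $w$. This is exactly what makes the integrals in (\ref{new})
converge absolutely. Second, executions spend no time at accumulation points, so a
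period of rest must be modeled by a state. Third, stationarity refers to the choice of
actions. The rule determines the law of the process if $\psi$ is injective and jumps
accumulate only forward in time. In general the way of leaving an accumulation time is
part of the execution, and we do not claim that it is Markovian.

Continuation past accumulation times is an old idea. See \cite{Reuter} for Markov chains
that return from infinity, and \cite{CRE,AZGS} for deterministic hybrid systems. The
closest relatives of our theorem are the results that turn solutions of an adjoint
equation into solutions of a martingale problem \cite{Ech,BB,KS,RXZ}, and we borrow
their scheme of approximation followed by compactness. However, a solution of a
martingale problem need not follow the flow from the state at which it has landed, and
the equality in (\ref{new}) alone does not describe the PDMP (subsection \ref{ex3}). To
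respect the inequality too, we keep a finite part of $\mu$ unchanged and replace the
rest by an instantaneous relocation that is almost a martingale. The relocation comes
from the barycentric transport duality of Gozlan, Roberto, Samson and Tetali
\cite{GRST}, which extends a theorem of Strassen \cite{Strassen}.

Section \ref{form} formulates the problem and section \ref{oper} introduces the
operators. Section \ref{aux} contains the auxiliary results. The equivalence is proved
in section \ref{equiv}, and solvability in section \ref{solv}. Section \ref{exam} gives
examples, and the Appendix proves the transport lemma.

\section{Notation and Problem Formulation}\label{form}

\subsection{Notation}

Functions and kernels are Borel measurable. Measures are positive and may be infinite.
We write $\mu(g)=\int g\,d\mu$. For a kernel $P$, the symbols $Pg$, $\mu P$ and
$\mu\otimes P$ have their usual meaning. The indicator of $A$ is $I_A$, the Dirac
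measure at $x$ is $\delta_x$, and $e^{-\infty}=0$. The closed Euclidean unit ball of
$\RR^D$ is $\mathbb{B}$. The discount rate $\alpha>0$ is fixed, and $\tau$ always
denotes an exponential time of rate $\alpha$, independent of everything else.

\subsection{Problem Formulation}

We use the data of \cite{CD}. The state space $E\subset\RR^d$ is open, $\phi$ is a
continuous flow, and $t_*(x)\in(0,\infty]$ is the time it takes to reach $\partial E$
from $x$. The initial law is $\nu_0$. After a jump to $x$ the controller picks
\[
\ha=(a,a_\partial)\in\mathbb{S}(x)=\mathbb{U}(x)\times\mathbb{U}(\phi(x,t_*(x))),
\]
where the sets $\mathbb{U}(\cdot)$ lie in a Borel space. The second factor is a dummy if
$t_*(x)=\infty$. At time $s$ after the jump, the rate $\lambda$ and the transition kernel
$Q$ are driven by the control $\ell(x,a,s)$, where $\ell$ is given. At the boundary $Q$
is driven by $a_\partial$. The running costs $f_i$ and boundary costs $r_i$,
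$i=0,\dots,n$, are nonnegative. A \emph{rule} is a stochastic kernel $\varphi$ with
$\varphi(x;\mathbb{S}(x))=1$ for all $x$. The next two assumptions hold throughout.

\begin{assumption}\label{A1}
The set $\KK=\{(x,\ha):x\in E,\ \ha\in\mathbb{S}(x)\}$ is Borel, and a rule exists.
\end{assumption}

\begin{assumption}\label{A2}
There is a function $\overline\lambda$ with $\lambda(x,\cdot)\le\overline\lambda(x)$ and
$\int_0^t\overline\lambda(\phi(x,s))\,ds<\infty$ for all $x\in E$ and $t<t_*(x)$.
\end{assumption}

Put $\Lambda^a(x,t)=\int_0^t\lambda(\phi(x,s),\ell(x,a,s))\,ds$. Given $(x,\ha)$, the
time $s\in(0,\infty]$ to the next jump and the next location $y$ have the law
\begin{align*}
q(x,\ha;ds,dy)={}&I_{\{s<t_*(x)\}}\,e^{-\Lambda^a(x,s)}\lambda(\phi(x,s),\ell(x,a,s))\,
Q(\phi(x,s),\ell(x,a,s);dy)\,ds\\
&+e^{-\Lambda^a(x,t_*(x))}\,\delta_{t_*(x)}(ds)\,Q(\phi(x,t_*(x)),a_\partial;dy).
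\end{align*}
If $t_*(x)=\infty$, the last factor is read as $\delta_x(dy)$.

Fix a Borel map $\psi:E\to\mathbb{B}$ and write $\Delta=\psi(y)-\psi(x)$. Define on $\KK$
\[
\kappa=\int(1-e^{-\alpha s})\,dq,\quad b_1=\int e^{-\alpha s}\Delta\,dq,\quad
b_2=\int e^{-\alpha s}|\Delta|^2dq,\quad w=\kappa+|b_1|+b_2 .
\]
By Assumption \ref{A2},
\[
\kappa(x,\ha)\ge\uk(x):=\alpha\int_0^{t_*(x)}
\exp\Big(-\alpha s-\int_0^s\overline\lambda(\phi(x,u))\,du\Big)ds\in(0,1].
\]
Hence the sets $B_m=\{\uk>1/m\}$ increase from $B_1=\emptyset$ to $E$.

A \emph{step} is a pair $(t,\zeta)$ with $t\in\RR_+$ and
$\zeta=(x,\ha,s,y)\in\mathbb{M}:=\KK\times(0,\infty]\times E$. It starts at time $t$ from
the location $x$ and occupies the interval $[t,t+s)$. On this interval the state is
$X(u)=\phi(x,u-t)$ and the post-jump location is $Z(u)=x$. Let $\mathcal N$ be the family
of sets of steps with pairwise disjoint intervals. We view these sets as counting
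measures, with the $\sigma$-algebra generated by the evaluation maps. Each
$\pi\in\mathcal N$ has at most $j^2+1$ steps with $t\le j$ and $s\ge1/j$, so the sums
below are measurable. We write $\pi_t$ for the steps of $\pi$ that start strictly before
$t$, and $\sum_\pi$ for the sum over the steps $(t,x,\ha,s,y)$ of $\pi$.

\begin{definition}\label{exec}\rm
An \emph{execution} is a random element $\Pi$ of $\mathcal N$ with the following
properties.
\begin{enumerate}
\item[(E1)] Almost surely, the intervals cover Lebesgue almost all of $\RR_+$, one step
starts at time $0$, and each step with $s<\infty$ is followed by a step that starts at
time $t+s$ from $y$. The location $Z_0$ of the first step has law $\nu_0$.
\item[(E2)] For every measurable $F\ge0$,
\[
\EE\sum_\Pi F(\Pi_t,t,x,\ha,s,y)
=\EE\sum_\Pi\int F(\Pi_t,t,x,\ha,s',y')\,q(x,\ha;ds',dy').
\]
\item[(E3)] $\EE\sum_\Pi e^{-\alpha t}w(x,\ha)<\infty$, and
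$\Psi_m(\tau)\to\psi(Z(\tau))$ in probability as $m\to\infty$, where
\begin{equation}\label{Psi}
\Psi_m(u)=\psi(Z_0)+\sum_\Pi I_{\{t+s\le u,\ x\in B_m\}}\,\Delta .
\end{equation}
\end{enumerate}
We say that $\Pi$ \emph{follows the rule} $\varphi$ if (E2) also holds with $\ha$
integrated against $\varphi(x;\cdot)$ on the right-hand side.
\end{definition}

Property (E2) says that each step obeys the law of the PDMP, given the past. Together
with the disjointness of the intervals it gives
\begin{equation}\label{mass}
\EE\sum_\Pi e^{-\alpha t}\kappa(x,\ha)
=\EE\sum_\Pi\big(e^{-\alpha t}-e^{-\alpha(t+s)}\big)\le1,
\qquad\EE\sum_\Pi e^{-\alpha t}I_{B_m}(x)\le m .
\end{equation}
So the sum in (\ref{Psi}) has finitely many terms. The first inequality is an equality
if and only if the intervals cover almost all of $\RR_+$, almost surely. Property (E3)
says that $\psi(Z)$ is the sum of its jumps. Lemma \ref{cont} shows that $\psi(Z)$ then
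has no further jumps at accumulation times.

\begin{remark}\label{ordinary}\rm
An ordinary strategy, which chooses actions at $T_0=0,T_1,\dots$ from the past, generates
steps that satisfy (E2). If it does not explode, then (E1) and the convergence in (E3)
are immediate. The sum in (E3) is finite if $\psi$ is constant, since then $w=\kappa$. It
is also finite if $\sum_k\EE e^{-\alpha T_k}<\infty$, since $w$ is bounded. Conversely,
an execution that follows $\varphi$ agrees up to $T_\infty$ with the PDMP under the
stationary strategy $\varphi$. To see this, use functions $F$ that vanish unless $\Pi_t$
has exactly $k$ steps.
\end{remark}

The costs of an execution are
\[
\mathcal D_i(\Pi)=\EE\sum_\Pi e^{-\alpha t}\Big[\int_0^se^{-\alpha u}f_i(\phi(x,u),a)\,du
+I_{\{s=t_*(x)<\infty\}}e^{-\alpha s}r_i(\phi(x,s),a_\partial)\Big].
\]
Given real limits $d_1,\dots,d_n$, the value of the constrained problem is
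\[
\mathcal J=\inf\{\mathcal D_0(\Pi):\Pi\text{ is an execution and }
\mathcal D_i(\Pi)\le d_i\text{ for }i=1,\dots,n\},
\]
with $\inf\emptyset=\infty$. Throughout, the set $E$ of locations may be replaced by any
Borel subset that carries $\nu_0$ and $Q$.

\section{Main Operators}\label{oper}

As in \cite{CD}, let
\begin{align*}
G(x,\ha;B)&=\int e^{-\alpha s}I_B(y)\,q(x,\ha;ds,dy),\\
Lf(x,\ha)&=\int_0^{t_*(x)}e^{-\alpha s-\Lambda^a(x,s)}f(\phi(x,s),a)\,ds,\\
Hr(x,\ha)&=e^{-\alpha t_*(x)-\Lambda^a(x,t_*(x))}\,r(\phi(x,t_*(x)),a_\partial),
\end{align*}
and put $C_i=Lf_i+Hr_i$. Note that $\kappa=1-G1$. For $h\in C^2(\RR^D)$ and $z\in\RR^D$
define on $\KK$
\[
\mathcal A_zh=h(z)-\int e^{-\alpha s}h(z+\Delta)\,dq,\qquad
\mathcal Ah=h\circ\psi-G(h\circ\psi).
\]
Thus $\mathcal Ah(x,\ha)=\mathcal A_{\psi(x)}h(x,\ha)$. We have
\begin{equation}\label{taylor}
\mathcal A_zh=\kappa h(z)-b_1\cdot\nabla h(z)
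-\int e^{-\alpha s}\big[h(z+\Delta)-h(z)-\Delta\cdot\nabla h(z)\big]dq .
\end{equation}
Write $\|h\|_A$ for the supremum over $A$ of $|h|$, $|\nabla h|$ and the operator norm of
$\nabla^2h$. Then
\begin{equation}\label{bound}
|\mathcal A_zh|\le\|h\|_{\RR^D}\,w,\qquad|\mathcal Ah|\le\|h\|_{\mathbb B}\,w .
\end{equation}
For polynomials of low degree,
\begin{equation}\label{low}
\mathcal A1=\kappa,\qquad\mathcal A(\mathrm{id})=\kappa\psi-b_1,\qquad
\mathcal A|\cdot|^2=\kappa|\psi|^2-2\psi\cdot b_1-b_2 .
\end{equation}
By (\ref{bound}) and (\ref{low}), a measure integrates $w$ if and only if it integrates
$|\mathcal Ah|$ for every polynomial $h$.

\begin{definition}\rm
Let $\mathcal L$ be the set of measures $\mu$ on $\KK$ such that $\mu(w)<\infty$ and
\begin{align}
\tmu&\ge\nu_0+\mu G,\label{L1}\\
\mu(\mathcal Ah)&=\nu_0(h\circ\psi)\quad\text{for every monomial }h\text{ on }\RR^D,
\label{L2}
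\end{align}
where $\tmu$ is the marginal of $\mu$ on $E$.
\end{definition}

\begin{remark}\label{dis}\rm
By (\ref{bound}) and polynomial approximation in the norm $\|\cdot\|_{\mathbb B}$,
equation (\ref{L2}) extends to all $h\in C^2(\RR^D)$. With $h=1$ it gives
$\mu(\kappa)=1$, so $\tmu(B_m)\le m$. Hence $\tmu$ is $\sigma$-finite, and disintegration
gives $\mu=\tmu\otimes\varphi$ for some rule $\varphi$.
\end{remark}

\section{Auxiliary Results}\label{aux}

The \emph{occupation measure} of a random element $\Pi$ of $\mathcal N$ is
\[
\mu^\Pi(\Gamma)=\EE\sum_\Pi e^{-\alpha t}I_\Gamma(x,\ha).
\]
Put $\eta(\varepsilon)=\varepsilon+2\sqrt\varepsilon$. Let $(\mathcal H_k)$ be a
filtration and let $D_k$ be $\mathcal H_{k+1}$-measurable random vectors. Doob's
decomposition and $L^2$ inequality show that
\begin{equation}\label{doob}
\sum_k\EE\big|\EE[D_k|\mathcal H_k]\big|\le\varepsilon\ \text{ and }\
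\sum_k\EE|D_k|^2\le\varepsilon\quad\Longrightarrow\quad
\EE\sup_j\Big|\sum_{k\le j}D_k\Big|\le\eta(\varepsilon).
\end{equation}
We first apply this to sums over steps.

\begin{lemma}\label{mart}
If $\Pi$ satisfies (E2) and $B$ is a Borel subset of some $B_m$, then
\[
\EE\sup_{u\le\tau}\Big|\sum_\Pi I_{\{t+s\le u,\ x\in B\}}\Delta\Big|
\le\eta\Big(\int_{\{x\in B\}}w\,d\mu^\Pi\Big).
\]
\end{lemma}

\begin{proof}
By (\ref{mass}), the steps with $x\in B$ can be listed in chronological order as
$(T_k,Z_k,\Theta_k,S_k,Y_k)$, with $T_k=\infty$ once the list is exhausted. Whether a
step is the $k$th on the list is decided by $(\Pi_t,x)$. So (E2) shows that, on
$\{T_k<\infty\}$, the law of $(S_k,Y_k)$ given $(\Pi_{T_k},T_k,Z_k,\Theta_k)$ is
$q(Z_k,\Theta_k;\cdot)$. Let $\mathcal H_k$ be generated by these four variables and
$\tau\wedge T_k$. This is a filtration, and
$D_k=I_{\{T_k+S_k\le\tau\}}(\psi(Y_k)-\psi(Z_k))$ is $\mathcal H_{k+1}$-measurable. Since
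$\tau$ is memoryless,
\[
\EE[D_k|\mathcal H_k]=I_{\{T_k\le\tau\}}b_1(Z_k,\Theta_k),\qquad
\EE[|D_k|^2|\mathcal H_k]=I_{\{T_k\le\tau\}}b_2(Z_k,\Theta_k).
\]
Now use (\ref{doob}).
\end{proof}

The next result gives the pathwise meaning of (E3). Call $\Pi$ \emph{forward} if its
starting times are almost surely well ordered. Its steps
$(T_\beta,Z_\beta,\Theta_\beta,S_\beta,Y_\beta)$ are then indexed by countable ordinals.

\begin{lemma}\label{cont}
Suppose that $\Pi$ satisfies (E1), (E2) and $\mu^\Pi(w)<\infty$. Then $\Psi_m$ converges
in probability, locally uniformly, to a right-continuous process $\Psi$ with left limits.
This process is constant on each step, jumps by $\Delta$ at the end of each finite step,
and is continuous at all other times. Property (E3) holds if and only if almost surely
$\Psi(t)=\psi(x)$ for every step. If $\Pi$ is forward, (E3) holds if and only if almost
surely
\begin{equation}\label{limit}
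\psi(Z_\gamma)=\lim_{\beta\uparrow\gamma}\psi(Z_\beta)
\quad\text{for every limit index }\gamma .
\end{equation}
\end{lemma}

\begin{proof}
For $m'>m$ and $T<\infty$, Lemma \ref{mart} gives
\[
e^{-\alpha T}\,\EE\sup_{u\le T}|\Psi_{m'}(u)-\Psi_m(u)|
\le\eta\Big(\int_{\{x\notin B_m\}}w\,d\mu^\Pi\Big),
\]
which tends to $0$ as $m\to\infty$. This yields $\Psi$, and its path properties follow
from almost sure locally uniform convergence along a subsequence. Property (E3) then
means that $\Psi(\tau)=\psi(Z(\tau))$ almost surely. Every step has positive length, so
the first equivalence follows.

If $\Pi$ is forward, (E1) gives $Z_{\beta+1}=Y_\beta$ and $T_{\beta+1}=T_\beta+S_\beta$.
At a limit index it gives $T_\gamma=\sup_{\beta<\gamma}T_\beta$. No step ends at
$T_\gamma$, so $\Psi$ is continuous there. The second equivalence follows by transfinite
induction.
\end{proof}

We can now derive the linear constraints.

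\begin{proposition}\label{nec}
If $\Pi$ is an execution, then $\mu^\Pi\in\mathcal L$ and
$\mathcal D_i(\Pi)=\mu^\Pi(C_i)$ for all $i$.
\end{proposition}

\begin{proof}
The formula for the costs follows from (E2), and $\mu^\Pi(w)<\infty$ is part of (E3). In
the sum that defines $\tmu^\Pi(B)$, keep only the first step and the successors of steps.
By (E1) and (E2) they contribute $\nu_0(B)+\mu^\Pi G(B)$. This proves (\ref{L1}).

For (\ref{L2}) we may change $h$ outside $\mathbb B$ so that $\|h\|_{\RR^D}<\infty$. Let
$O_m$ be the set of times not covered by the steps with $x\in B_m$. The function
$e^{-\alpha u}h(\Psi_m(u))$ goes from $h(\psi(Z_0))$ at $u=0$ to $0$ at infinity.
Splitting its total decrease between these steps and $O_m$, we get
\begin{align*}
h(\psi(Z_0))={}&\sum_\Pi I_{B_m}(x)e^{-\alpha t}
\big[h(\Psi_m(t))-e^{-\alpha s}h(\Psi_m(t)+\Delta)\big]\\
&+\int_{O_m}\alpha e^{-\alpha u}h(\Psi_m(u))\,du .
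\end{align*}
The sum is absolutely integrable by (\ref{mass}). The expectation of the integral tends
to $0$ by (E1). Since $\Psi_m(t)$ is a function of $(\Pi_t,x)$, property (E2) gives
\begin{equation}\label{dyn}
\nu_0(h\circ\psi)=\lim_m\EE\sum_\Pi I_{B_m}(x)e^{-\alpha t}\mathcal A_{\Psi_m(t)}h(x,\ha).
\end{equation}
Consider the two finite measures with densities $e^{-\alpha t}(1-e^{-\alpha s})$ and
$e^{-\alpha t}w(x,\ha)$ with respect to $\PP(d\omega)\Pi(\omega;dt,d\zeta)$. Both
densities are positive, so the measures are equivalent. The first is the joint law of
$\omega$ and the step that contains $\tau$. By (E3), $\Psi_m(t)\to\psi(x)$ in measure for
the first, and hence for the second. As $\mathcal A_zh$ is continuous in $z$, the bound
(\ref{bound}) and dominated convergence show that the limit in (\ref{dyn}) is
$\mu^\Pi(\mathcal Ah)$.
\end{proof}

For the converse, fix $\mu=\tmu\otimes\varphi\in\mathcal L$. Let $\mu_N$ be its
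restriction to $\{x\in B_N\}$, which is finite, and put
$\varepsilon_N=(\mu-\mu_N)(w)$. Then $\varepsilon_N\to0$. Add a point $\dagger$ to $E$,
with $\psi(\dagger)=0$.

A \emph{relocation} is a stochastic kernel $R$ from $E$ to $B_N\cup\{\dagger\}$ with
$R(y;\cdot)=\delta_y$ for $y\in B_N$. It defines a chain by $Y_{-1}\sim\nu_0$, $T_0=0$ and
\[
Z_k\sim R(Y_{k-1};\cdot),\quad\Theta_k\sim\varphi(Z_k;\cdot),\quad
(S_k,Y_k)\sim q(Z_k,\Theta_k;\cdot),\quad T_{k+1}=T_k+S_k .
\]
The chain stops when $Z_k=\dagger$ or $T_k=\infty$. Let $\Pi^N$ be its set of steps. It
satisfies (E2), also with $\ha$ integrated against $\varphi$. Define $\Psi^N_m$ by
(\ref{Psi}) for $\Pi^N$, with $\psi(Y_{-1})$ in place of $\psi(Z_0)$.

\begin{proposition}\label{approx}
For each $N$ there is a relocation such that $\mu^{\Pi^N}=\mu_N$ and, for all $m\le N$,
\begin{equation}\label{err}
\EE\sum_{\Pi^N}e^{-\alpha t}(1-e^{-\alpha s})\,|\psi(x)-\Psi^N_m(t)|
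\le\eta(4\varepsilon_N)+\eta(\varepsilon_m).
\end{equation}
\end{proposition}

\begin{proof}
Put $\sigma=\nu_0+\mu_NG$ and $k_N=(\mu-\mu_N)(\kappa)$, and define
\[
\rho=\sigma|_{E\setminus B_N},\qquad\rho'=\tmu_N-\sigma|_{B_N}+k_N\delta_\dagger .
\]
Both are finite, and $\rho'$ is positive by (\ref{L1}). For $h\in C^2(\RR^D)$, equation
(\ref{L2}) gives
\begin{equation}\label{diff}
\rho(h\circ\psi)-\rho'(h\circ\psi)=(\mu-\mu_N)(\mathcal Ah)-k_Nh(0).
\end{equation}
With $h=1$ we see that $\rho$ and $\rho'$ have the same mass. If $h$ is smooth, convex
and $1$-Lipschitz with $h(0)=0$, then (\ref{taylor}) gives
$\mathcal Ah\le\kappa+|b_1|$. For such $h$, (\ref{diff}) is at most $\varepsilon_N$.

Apply Lemma \ref{transport} of the Appendix to the images of $\rho$ and $\rho'$ under
$\psi$, and let $P$ be the resulting kernel. For $y\notin B_N$ define $R(y;\cdot)$ in two
stages. First draw $z'$ from $P(\psi(y);\cdot)$. Then draw a point of
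$B_N\cup\{\dagger\}$ from the conditional law of $\rho'$ given $\psi=z'$. This yields
$\rho R=\rho'$ and
\begin{equation}\label{drift}
\int\Big|\int(\psi(x)-\psi(y))R(y;dx)\Big|\,\sigma(dy)\le\varepsilon_N .
\end{equation}
By (\ref{low}) and (\ref{diff}),
$\rho'(|\psi|^2)-\rho(|\psi|^2)\le(\mu-\mu_N)(2|b_1|+b_2)\le2\varepsilon_N$. The identity
$|z'-z|^2=|z'|^2-|z|^2-2z\cdot(z'-z)$ and (\ref{drift}) now give
\begin{equation}\label{quad}
\iint|\psi(x)-\psi(y)|^2R(y;dx)\,\sigma(dy)\le4\varepsilon_N .
\end{equation}

We have $\sigma R=\tmu_N+k_N\delta_\dagger$. On $B_N$ this reads
$\tmu_N=\nu_0R+\tmu_NG_\varphi R$, where
$G_\varphi(x;\cdot)=\int G(x,\ha;\cdot)\varphi(x;d\ha)$. The kernel $G_\varphi R$,
restricted to $B_N$, has mass at most $1-1/N$. Iteration gives
$\tmu_N=\sum_k\nu_0R(G_\varphi R)^k$ on $B_N$, that is, $\mu^{\Pi^N}=\mu_N$. It follows
that
\[
\sum_{k\ge0}\EE\big[e^{-\alpha T_k}g(Y_{k-1})\big]=\sigma(g)\qquad(g\ge0),
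\]
where terms that are undefined because the chain has stopped are zero.

The left-hand side of (\ref{err}) is the expectation of $|\psi(Z_j)-\Psi^N_m(T_j)|$ at
the step $j$ that contains $\tau$, on the event that there is one. At this step,
\[
\psi(Z_j)-\Psi_m^N(T_j)=\sum_{k\le j}I_{\{T_k\le\tau\}}\big(\psi(Z_k)-\psi(Y_{k-1})\big)
+\sum_{\Pi^N}I_{\{t+s\le\tau,\ x\in B_N\setminus B_m\}}\Delta .
\]
For the first sum use (\ref{doob}), with $\mathcal H_k$ generated by $\tau$ and the chain
up to $Y_{k-1}$. By (\ref{drift}) and (\ref{quad}) it contributes at most
$\eta(4\varepsilon_N)$. By Lemma \ref{mart} the second contributes at most
$\eta(\varepsilon_m)$.
\end{proof}

\section{Equivalence Between the Constrained and the Linear Programming Problems}
\label{equiv}

We now state the linear program and the main result.

\begin{definition}\rm
Problem $\mathbf P_\psi$ is to minimize $\mu(C_0)$ over all $\mu\in\mathcal L$ with
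$\mu(C_i)\le d_i$ for $i=1,\dots,n$.
\end{definition}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $\psi:E\to\mathbb B$ be any
Borel map.
\begin{enumerate}
\item[a)] For every execution $\Pi$, we have $\mu^\Pi\in\mathcal L$ and
$\mathcal D_i(\Pi)=\mu^\Pi(C_i)$ for $i=0,\dots,n$.
\item[b)] Every $\mu\in\mathcal L$ has the form $\tmu\otimes\varphi$ for a rule
$\varphi$, and there is an execution $\Pi$ that follows $\varphi$ and has $\mu^\Pi=\mu$.
\end{enumerate}
Consequently $\mathcal J$ is the value of Problem $\mathbf P_\psi$. It is also the value
of the constrained problem over the executions that follow a rule. If one of these three
infima is attained, so are the others.
\end{theorem}

\begin{proof}
Item a) is Proposition \ref{nec}, and the final assertions follow from a) and b). For b),
take $\varphi$ from Remark \ref{dis} and $(Y^N_{-1},\Pi^N)$ from Proposition
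\ref{approx}.

\smallskip\noindent\emph{Step 1: the limit.}
Let $E_i=B_{i+1}\setminus B_i$ for $i\ge1$. For $p=(i,j)$, let $(T_p^N,\zeta_p^N)$ be the
$j$th step of $\Pi^N$ with location in $E_i$. If there is none, let $T^N_p=\infty$ and
let $\zeta^N_p$ be a fixed point of $\mathbb M$. Since $\kappa>1/(i+1)$ when $x\in E_i$,
\begin{equation}\label{geom}
\EE e^{-\alpha T^N_{ij}}\le\Big(\frac i{i+1}\Big)^{j-1}.
\end{equation}
Embed $\mathbb M$ and $E$ homeomorphically as Borel subsets of compact metric spaces, and
let times range over $[0,\infty]$. Pass to a subsequence and use Skorokhod's
representation. We may then assume that $Y^N_{-1}\to Y_{-1}$ and
$(T^N_p,\zeta^N_p)\to(T_p,\zeta_p)$ for all $p$, almost surely. The bound (\ref{geom})
also holds for the limit.

Let $\Gamma_i$ be the restriction of $\mu\otimes q$ to $\{x\in E_i\}$, a finite measure
on $\mathbb M$. For $N>i$ and bounded $g$ we have
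$\sum_j\EE[e^{-\alpha T^N_{ij}}g(\zeta^N_{ij})]=\Gamma_i(g)$. For $g$ continuous on the
compact space, (\ref{geom}) allows us to pass to the limit:
\begin{equation}\label{int}
\sum_j\EE\big[e^{-\alpha T_{ij}}g(\zeta_{ij})\big]=\Gamma_i(g).
\end{equation}
Both sides are finite measures in $g$, so (\ref{int}) holds for all bounded Borel $g$. In
particular, on $\{T_p<\infty\}$ the mark $\zeta_p=(Z_p,\Theta_p,S_p,Y_p)$ lies in
$\mathbb M$, so $S_p>0$. Approximating a bounded Borel $g$ by continuous functions in
$L^1(\Gamma_i)$, we also get
$\EE|e^{-\alpha T^N_p}g(\zeta^N_p)-e^{-\alpha T_p}g(\zeta_p)|\to0$. Hence
\begin{equation}\label{lusin}
g(\zeta^N_p)\to g(\zeta_p)\quad\text{in probability on }\{T_p<\infty\}.
\end{equation}
In the same way $g(Y^N_{-1})\to g(Y_{-1})$ in probability for bounded Borel $g$ on $E$,
because all these variables have law $\nu_0$.

Let $\Pi$ consist of the steps $(T_p,\zeta_p)$ with $T_p<\infty$. Disjointness of
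intervals passes to the limit. So $\Pi\in\mathcal N$, and the finite times $T_p$ are
distinct. By (\ref{int}), $\mu^\Pi=\mu$.

\smallskip\noindent\emph{Step 2: property (E1).}
By (\ref{int}), $\EE\sum_\Pi(e^{-\alpha t}-e^{-\alpha(t+s)})=\mu(\kappa)=1$. So the
intervals cover almost all of $\RR_+$.

Fix $p$, $i$, $J$ and $T<\infty$, and let $A=\{T_p+S_p<T,\ Y_p\in E_i\}$. Let $A_N$ be
the event that $(T^N_{ij},Z^N_{ij})=(T^N_p+S^N_p,Y^N_p)$ for some $j\le J$. For $N>i$ no
relocation takes place from $E_i$. Thus, if $T^N_p+S^N_p<T$ and $Y^N_p\in E_i$, then
either $A_N$ occurs or $T^N_{iJ}<T$. By (\ref{geom}), (\ref{lusin}) and Fatou's lemma,
\[
\PP\big(A\setminus\limsup_NA_N\big)\le\liminf_N\PP(A\setminus A_N)
\le e^{\alpha T}\Big(\frac i{i+1}\Big)^{J-1}.
\]
On $A\cap\limsup_NA_N$ the same $j$ serves for infinitely many $N$, so
$(T_{ij},Z_{ij})=(T_p+S_p,Y_p)$. Letting $J\to\infty$ shows that every finite step has
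the required successor. The same argument, with $(0,Y_{-1})$ in place of $(T_p+S_p,Y_p)$,
gives a step at time $0$ from $Z_0=Y_{-1}$.

\smallskip\noindent\emph{Step 3: convergence of the past.}
Let $v(t,\zeta)=\chi(t)g(\zeta)$, where $\chi$ is bounded and continuous on $\RR_+$, and
$g$ is bounded, Borel and zero unless $x\in B_m$. We claim that
\begin{equation}\label{past}
\Pi^N_{T^N_p}(v)\to\Pi_{T_p}(v)\quad\text{in probability on }\{T_p<\infty\}.
\end{equation}
It suffices to work on $\{T_p<T\}$. By (\ref{geom}), the probability that a step $(i,j)$
with $i<m$ and $j\ge J$ starts before $T$ tends to $0$ as $J\to\infty$. This holds
uniformly in $N$, and for the limit. So we need only consider finitely many indices $p'$.
The index $p'=p$ contributes nothing. For $p'\ne p$ we have $T_{p'}\ne T_p$, so the
indicator of $\{T^N_{p'}<T^N_p\}$ converges to that of $\{T_{p'}<T_p\}$. The claim now
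follows from (\ref{lusin}).

\smallskip\noindent\emph{Step 4: property (E2).}
For bounded Borel $g$ on $\mathbb M$ let
$\overline g(x)=\iint g(x,\ha,s,y)\,q(x,\ha;ds,dy)\,\varphi(x;d\ha)$. Let
$F_0(\pi,t)=\chi(t)e^{-\pi(v)}$, where $\chi$ is continuous with compact support in
$\RR_+$ and $v$ is a finite sum of nonnegative functions as in Step 3. Set
$F_0(\pi,\infty)=0$. By the construction of the chain,
\[
\EE\big[F_0(\Pi^N_{T^N_p},T^N_p)\,g(\zeta^N_p)\big]
=\EE\big[F_0(\Pi^N_{T^N_p},T^N_p)\,\overline g(Z^N_p)\big].
\]
By (\ref{lusin}), (\ref{past}) and bounded convergence, the same identity holds for the
limit. The products $F_0g$ form a multiplicative class. They generate the
$\sigma$-algebra on the triples $(\pi,t,\zeta)$ in which $\pi$ has finitely many steps
from each $B_m$, and $\Pi_{T_p}$ has this property on $\{T_p<\infty\}$. The monotone
class theorem extends the identity to all nonnegative functions of $(\pi,t,\zeta)$.

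Summing over $p$ gives (E2) with $\ha$ integrated against $\varphi$. Applying this both
to $F$ and to $\int F\,dq$ gives (E2) itself.

\smallskip\noindent\emph{Step 5: property (E3).}
We have $\mu^\Pi(w)=\mu(w)<\infty$. Apply (\ref{past}) to the coordinates of
$I_{B_m}(x)\Delta$. It shows that $\Psi^N_m(T^N_p)\to\Psi_m(T_p)$ in probability on
$\{T_p<\infty\}$. By (\ref{err}), (\ref{lusin}) and Fatou's lemma,
\[
\EE|\psi(Z(\tau))-\Psi_m(\tau)|
=\EE\sum_\Pi e^{-\alpha t}(1-e^{-\alpha s})|\psi(x)-\Psi_m(t)|\le\eta(\varepsilon_m).
\]
The right-hand side tends to $0$ as $m\to\infty$.
\end{proof}

\begin{remark}\rm
The theorem reproduces the whole measure. It therefore applies equally to infinitely many
constraints and to integrable costs of either sign. By the proof of Proposition
\ref{nec}, the slack $\tmu-\nu_0-\mu G$ is the expected discounted count of restarts,
that is, of steps after the first with no immediate predecessor. Forbidding restarts in a
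set amounts to imposing equality in (\ref{L1}) on that set.
\end{remark}

The next result recovers the theorem of Costa and Dufour.

\begin{corollary}
Suppose that no ordinary stationary strategy explodes from $\nu_0$. Then the execution in
Theorem \ref{main} b) is the ordinary PDMP under $\varphi$. Under the hypotheses of
\cite[Theorem 5.9]{CD}, for any $\psi$, every strategy considered there generates an
execution, and $\mathcal L$ is the set of finite solutions of (\ref{old}).
\end{corollary}

\begin{proof}
The first assertion follows from Remark \ref{ordinary}. Under the hypotheses of
\cite[Theorem 5.9]{CD}, Proposition 5.7 of that paper gives
$\sum_k\EE e^{-\alpha T_k}<\infty$ for each of its strategies. So they generate
executions. By the first assertion, each $\mu\in\mathcal L$ is then finite and satisfies
(\ref{old}). Conversely, a finite solution of (\ref{old}) satisfies (\ref{L1}) and
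(\ref{L2}), and it integrates the bounded function $w$.
\end{proof}

When jumps accumulate only forward in time, a rule still determines the process.

\begin{corollary}\label{forward}
Suppose that $\psi$ is injective and that every execution is forward. Then an execution
that follows a rule $\varphi$ is unique in law. It is the PDMP under $\varphi$, restarted
according to (\ref{limit}) at each limit ordinal. Every $\mu\in\mathcal L$ is the
occupation measure of such a process.
\end{corollary}

\begin{proof}
For $\pi\in\mathcal N$ put $t_0(\pi)=0$. Let $t_{\beta+1}(\pi)$ be the end of the step
that starts at $t_\beta(\pi)$, or $\infty$ if there is none, and take suprema at limit
ordinals. These maps are measurable for countable $\beta$. A step of a forward execution
has index $\beta$ if and only if $t=t_\beta(\Pi_t)$. Hence, given the earlier steps and
$(T_\beta,Z_\beta)$, the triple $(\Theta_\beta,S_\beta,Y_\beta)$ is drawn from $\varphi$
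and $q$.

For $\beta>0$, the pair $(T_\beta,Z_\beta)$ is a measurable function of the earlier
steps. This follows from (E1), Lemma \ref{cont} and the measurability of the inverse of
an injective Borel map. By induction, the joint law of the steps below any countable
ordinal is determined. Finally, the numbers
$\EE[e^{-\alpha t_\beta(\Pi)}-e^{-\alpha t_{\beta+1}(\Pi)}]$ sum to at most $1$. So one
of them vanishes at a countable $\beta$, and then $t_\beta(\Pi)=\infty$ almost surely.
The last assertion is Theorem \ref{main} b).
\end{proof}

The following test for the forward property suits dissipative models.

\begin{proposition}\label{test}
Suppose that the first coordinate $\psi_1$ of $\psi$ is nonnegative, and that
\begin{enumerate}
\item[i)] $G(x,\ha;\{\psi_1>\psi_1(x)\})\le c\,\kappa(x,\ha)$ on $\KK$ for a constant $c$;
\item[ii)] $\uk$ is bounded away from $0$ on $\{\psi_1=0\}$ and on each set
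$\{\psi_1\ge\varepsilon\}$, $\varepsilon>0$.
\end{enumerate}
Then every execution is forward.
\end{proposition}

\begin{proof}
By i), (E2) and (\ref{mass}), only finitely many steps that increase $\psi_1$ end in any
bounded interval. Suppose that steps with locations $x_k$ start at times that decrease
strictly to $t$. On some interval $(t,t+\varepsilon)$, the first coordinate of every
$\Psi_m$ is nonincreasing, and so is that of $\Psi$. By Lemma \ref{cont}, $\psi_1(x_k)$
is eventually nondecreasing in $k$. By ii), infinitely many $x_k$ lie in a single $B_m$.
By (\ref{mass}) this has probability zero.
\end{proof}

\section{Solvability of Problem $\mathbf P_\psi$}\label{solv}

Item a) below collects the continuity and compactness hypotheses of
\cite[Section 6]{CD}. Item b) is an extra condition, which prevents a minimizing sequence
from spending positive time in ever shorter steps. So the next theorem complements
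\cite[Theorem 6.4]{CD} but does not contain it.

\begin{assumption}\label{A3}
\begin{enumerate}
\item[a)] The functions $C_i$ are lower semicontinuous, the multifunction $\mathbb S$ is
upper semicontinuous with compact values, and $Gg$ is continuous for every bounded
continuous $g$.
\item[b)] The map $\psi$ is continuous, and the function
$V=(\kappa+\sum_{i=0}^nC_i)/w$ has compact sublevel sets in $\KK$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{exist}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold and that
$\mathcal J<\infty$. Then Problem $\mathbf P_\psi$ is solvable, and some optimal
execution follows a rule.
\end{theorem}

\begin{proof}
The functions $\mathcal Ah$ are continuous, and so is $w$ by (\ref{low}). Hence $V$ is
lower semicontinuous and positive, and b) gives $\inf V>0$. Along a minimizing sequence
$(\mu^j)$ the integrals $\mu^j(wV)$ are bounded. So the measures $w\mu^j$ are bounded and
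tight, and a subsequence converges weakly to a measure that we write as $w\mu$. Along it,
$\mu^j(g)\to\mu(g)$ if $g$ is continuous and $g/w$ is bounded. Also
$\mu(g)\le\liminf_j\mu^j(g)$ if $g\ge0$ is lower semicontinuous. Thus $\mu$ satisfies
(\ref{L2}), by (\ref{bound}). It also satisfies $\mu(C_0)\le\mathcal J$ and
$\mu(C_i)\le d_i$ for $i\ge1$.

It remains to check (\ref{L1}). By Berge's theorem the sets
$W_m=\{x:\min_{\mathbb S(x)}\kappa(x,\cdot)>1/m\}$ are open, and they increase to $E$.
Let $g\ge0$ be bounded, continuous and zero outside $W_m$. Then $g/w$ is bounded, so
\[
\nu_0(g)+\mu(Gg)\le\liminf_j\big[\nu_0(g)+\mu^j(Gg)\big]\le\lim_j\tmu^j(g)=\tmu(g).
\]
This gives (\ref{L1}) on open subsets of $W_m$. Since $\tmu(W_m)<\infty$, outer
regularity extends it to Borel subsets. Now let $m\to\infty$ and apply Theorem
\ref{main}.
\end{proof}

\section{Examples}\label{exam}

In each example we list only the post-jump locations and the law of a step. A
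deterministic duration is produced by a clock coordinate that runs down to the boundary.

\subsection{A controlled bouncing ball}

A ball that takes off with speed $x\in(0,1]$ lands after time $x$. The controller then
picks $a_\partial\in[1/4,1/2]$, and the next speed is $a_\partial x$. The rest state $0$
is an isolated location. There the ball waits for a kick, which comes at a chosen rate
$a\in[1,2]$ and gives it speed $1$. Take $\nu_0=\delta_1$ and $\psi(x)=x$.

Every ordinary strategy has $T_\infty\le2$, so its occupation measure is infinite. A
finite solution of (\ref{old}) would dominate the occupation measure of a stationary
strategy. Hence the program of \cite{CD} is infeasible. A formulation that stops at
$T_\infty$ never sees the rest state or the choice of $a$.

Proposition \ref{test} applies, since $\uk(x)=1-e^{-\alpha x}$ for $x>0$,
$\uk(0)=\alpha/(\alpha+2)$, and only kicks increase $\psi$. Moreover
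$w(x,\cdot)\le(\alpha+2)x$ for $x>0$. The speeds between two rests sum to at most $2$,
and the expected discounted number of rests is finite. By Lemma \ref{cont}, every
strategy continued from the rest state is therefore an execution. Theorem \ref{main} and
Corollary \ref{forward} show that Problem $\mathbf P_\psi$ is exact for the infinite
horizon problem and that stationary strategies suffice.

Suppose in addition that the $C_i$ are lower semicontinuous, that $\mathcal J<\infty$,
and that one criterion charges at least $\sqrt x$ for an impact at speed $x$. Then
Assumption \ref{A3} holds, and Theorem \ref{exist} gives an optimal stationary strategy.

\subsection{Backward accumulation is needed for stationarity}

This example shows that item b) of Theorem \ref{main} fails if only forward executions
are allowed, even when $\mu$ comes from a process that does not explode. It is modeled on
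the phenomenon found by Feinberg and Sonin \cite{FS} in discrete time.

The locations are $k=0,1,\dots$, with $\nu_0=\delta_0$, $\alpha=1$ and $\psi(k)=8^{-k}$.
The jump rate at $k$ is $8^{k+1}-1$, so $\kappa=\kappa_k:=8^{-k-1}$ and $w/\kappa$ is
bounded. The action $+$ or $-$ sends the next jump to $k+1$ or $k-1$, and only $+$ is
allowed at $0$. Draw $M\ge0$ with $\PP(M=j)=2^{-j-1}$, climb to $M$, and then alternate
between $M$ and $M+1$. This is an execution without accumulation. Let $\mu$ be its
occupation measure.

Put $c_k=\prod_{i<k}(1-\kappa_i)$ and $e_k=1-(1-\kappa_k)(1-\kappa_{k+1})$, so that
$\kappa_k\le e_k\le\frac98\kappa_k$. For $k\ge1$,
\[
\mu(k,+)\ge\frac{2^{-k-1}c_k}{e_k},\qquad\mu(k,-)=\frac{2^{-k}c_k}{e_{k-1}},\qquad
\frac{\mu(k,+)}{\mu(k,-)}\ge\frac{32}9>3 .
\]
So the only rule $\varphi$ with $\mu=\tmu\otimes\varphi$ moves up with probability at
least $3/4$. Before $T_\infty$ it visits each location at most twice on average. Hence
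$\EE T_\infty<\infty$ and $\psi(Z_k)\to0$. Since $0$ is not a value of $\psi$,
(\ref{limit}) shows that no forward execution follows $\varphi$. The execution given by
Theorem \ref{main} reaches infinity and comes back down.

\subsection{The inequality cannot be omitted}\label{ex3}

The locations are $0$ and $2^{-k}$ for $k\ge0$, with $\psi(x)=x$ and $\nu_0=\delta_0$.
There is no control, and no jump occurs from $0$ or $1$. For $k\ge1$, the step from
$2^{-k}$ lasts $2^{-k}$ and leads to $2^{-k+1}$. The only execution stays at $0$. Yet the
measure with masses $\exp(-\alpha2^{-k})$ at the points $2^{-k}$ integrates $w$, and it
satisfies (\ref{L2}) by telescoping. It violates (\ref{L1}) at $0$.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The following lemma is the compact case of the barycentric duality in \cite{GRST}. For
$\varepsilon=0$ it is due to Strassen \cite{Strassen}. We include a proof for
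completeness.

\begin{lemma}\label{transport}
Let $\rho$ and $\rho'$ be finite measures of equal mass on $\mathbb B$, and let
$\varepsilon\ge0$. Suppose that $\rho(h)-\rho'(h)\le\varepsilon$ for every smooth,
convex, $1$-Lipschitz function $h$ on $\RR^D$ with $h(0)=0$. Then there is a stochastic
kernel $P$ on $\mathbb B$ with $\rho P=\rho'$ and
\[
\int\Big|\int(z'-z)P(z;dz')\Big|\,\rho(dz)\le\varepsilon .
\]
\end{lemma}

\begin{proof}
By mollification and the equality of the masses, the hypothesis holds for all convex
$1$-Lipschitz $h$. For a coupling $\xi$ of $\rho$ and $\rho'$ and a continuous map
$\theta:\mathbb B\to\mathbb B$, put
\[
c(\xi,\theta)=\int\theta(z)\cdot(z-z')\,\xi(dz,dz').
\]
By Kantorovich duality, $\min_\xi c(\xi,\theta)$ is the supremum of $\rho(g)-\rho'(g')$
over continuous $g,g'$ with $g(z)-g'(z')\le\theta(z)\cdot(z-z')$. For such a pair, the
function
\[
h(z')=\sup_{z\in\mathbb B}\big[g(z)+\theta(z)\cdot(z'-z)\big]
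\]
is convex and $1$-Lipschitz, and $g\le h\le g'$ on $\mathbb B$. Hence
$\min_\xi c(\xi,\theta)\le\varepsilon$ for each $\theta$.

The couplings form a weakly compact convex set, and $c$ is affine and continuous in each
variable. By the minimax theorem \cite{Sion}, one coupling $\xi=\rho\otimes P$ satisfies
$\sup_\theta c(\xi,\theta)\le\varepsilon$. Continuous maps are dense in $L^1(\rho)$ among
Borel maps into $\mathbb B$, so this supremum is the integral in the statement.
\end{proof}

\end{document}
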